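\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short proof for constrained stochastic LQ control\\
on infinite time horizon with regime switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Hu, Shi and Xu on
infinite-horizon stochastic linear-quadratic (LQ) control with regime switching and a
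cone constraint. As in their work, the state is scalar, the random coefficients are
bounded, and the uncontrolled system satisfies a uniform stability inequality. The
extended stochastic Riccati equations (ESREs) are solved by a single sequence of
Lipschitz equations. A logarithmic estimate shows that this sequence converges because
its values at time zero do, so no theory of quadratic backward equations or BMO
martingales is needed. The singular case, in which the state weight and the control's
diffusion coefficient are nondegenerate but the control weight need not be, follows by
a constant shift. We obtain existence, the optimal feedback and value, and uniqueness,
among nonnegative solutions in the standard case and among uniformly positive solutions
in the singular case. An example shows that singular uniqueness among all nonnegative
solutions, which was also asserted, is false.
\end{abstract}

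\section{Introduction}

A linear-quadratic (LQ) problem with random coefficients is solved through a backward
stochastic differential equation (BSDE) of Riccati type. The generator of this equation
is quadratic in the martingale integrand, and most of the work lies in showing that a
solution exists.

The equation goes back to Bismut \cite{Bi}. It was solved by Kohlmann and Tang \cite{KT}
for a scalar state and by Tang \cite{Ta} for a vector state with a definite control
weight. Hu and Zhou \cite{HZ} found that a cone constraint splits the scalar equation
into two extended stochastic Riccati equations (ESREs), one for each sign of the state.
Hu, Shi and Xu added regime switching, first on a finite horizon \cite{HSX} and then on
an infinite horizon \cite{HSXinf}. The latter paper is our subject, and we quote its
results by their numbers in the arXiv version.

The proof in \cite{HSXinf} passes through three nested limits. The finite-horizon ESREs
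are obtained in \cite{HSX} from Lipschitz approximations, the horizon is then sent to
infinity, and in the singular case a regularization of the control weight is removed.
Each limit is justified by a monotone stability theorem for quadratic BSDEs of the kind
due to Kobylanski \cite{Ko}; see \cite{BE} for another approach to such theorems.
Monotonicity in the horizon rests on a BMO comparison argument, and the lower bounds rest
on maximal solutions of further quadratic BSDEs. Later work on finite horizons has
improved the approximation. In \cite{HSXjump,SX} the Hamiltonian is made Lipschitz by
restricting the control to a ball, a device that we borrow. Huang, Shao, Wang and Zhang
\cite{HSWZ} construct a contracting iteration in the case of one regime, each step of
which uses Kobylanski's theorem and BMO estimates.

In this paper we reprove the existence, optimality and uniqueness results of
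\cite{HSXinf} under the same assumptions, with one correction described below. Beyond
ordinary stochastic calculus, the proof uses only the solvability of Lipschitz BSDEs and
a measurable choice of minimizer. There are three simplifications.

Firstly, we take only one limit. The horizon and the bound on the control are the same
integer $k$, and the terminal value is a large constant instead of zero. With this choice,
enlarging the horizon and enlarging the control set both decrease the solution.

Secondly, we replace monotone stability by one application of It\^o's formula, to the
logarithm of the \emph{difference} of two approximations (Lemma \ref{log}). This bounds
the distance between the two solutions on a whole interval, martingale integrands
included, in terms of their difference at time zero. Convergence of the processes thus
follows from that of a decreasing sequence of real numbers, without weak compactness or
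a change of measure. The estimate is modelled on the logarithmic estimate in Moser's proof
of the Harnack inequality \cite{Mo}. Logarithms of the solutions themselves are used for
other purposes in \cite{HSX,HSXinf,HSWZ}; we have not seen the present use elsewhere.

Thirdly, the singular case needs no separate analysis. A small positive constant is a
strict subsolution, and this gives both the lower bound for the ESREs and the
admissibility of the feedback. The idea comes from indefinite LQ theory, namely from Yu's
equivalent cost functionals \cite{Yu} and Du's subsolutions \cite{Du}.

The correction concerns Theorem 5.5 of \cite{HSXinf}, which asserts that in the singular
case each ESRE has at most one \emph{nonnegative} solution. This is false
(Proposition \ref{example}). We prove uniqueness among \emph{uniformly positive}
solutions, the class in which \cite{HSXinf} states its singular existence and optimality
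theorems.

Sections 2 and 3 set out the problem and the ESREs. Section 4 contains the proof, and
recovers Theorems 4.1, 4.5 and 4.6 of \cite{HSXinf}. Section 5 deduces Theorems 5.1 and
5.4 of \cite{HSXinf} and the corrected Theorem 5.5, and gives the example. Section 6
concludes.

\section{Problem formulation}

On a complete probability space, let $W$ be an $n$-dimensional Brownian motion. Let
$\alpha$ be an independent time-homogeneous Markov chain on $\cM=\{1,\dots,\ell\}$, with
generator $(q_{ij})$ and an arbitrary starting point $i_0$. The augmented filtrations of
$W$ and of $(W,\alpha)$ are denoted by $(\cF^W_t)$ and $(\cF_t)$.

\subsection*{Notation}
A prime denotes transposition, $x^\pm=\max(\pm x,0)$, and $\one=(1,\dots,1)'\in\R^\ell$.
Inequalities between vectors are componentwise. We write $L^2_{\cF}(a,b)$ for the
$(\cF_t)$-predictable processes $\phi$ with $\E\int_a^b|\phi|^2dt<\infty$, and
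$L^2_{\cF^W}(a,b)$ for the $(\cF^W_t)$-predictable ones. The constant $c$ may change from
line to line, and $c_T$ may also depend on $T$. The arguments $t$ and $\omega$, and often
the regime, are omitted.

The scalar state and the cost are
\begin{gather}
dX=(AX+B'u)\,dt+(CX+Du)'dW,\qquad X(0)=x,\label{state}\\
J(x,i_0,u)=\E\int_0^\infty (QX^2+u'Ru)\,dt,\notag
\end{gather}
with all coefficients evaluated at $(t,\alpha_t)$. Fix a nonempty closed cone
$\Gamma\subset\R^m$, not necessarily convex. A control is admissible if it is
$\Gamma$-valued and belongs to $L^2_\cF(0,\infty)$. The problem is to find
\begin{equation}\label{LQ}
V(x,i_0)=\inf\{J(x,i_0,u): u\text{ admissible}\}
\end{equation}
and a control that attains it. The following two assumptions are in force throughout.

\begin{assumption}\label{A1}
For each $i\in\cM$, the processes $A(i)$, $B(i)$, $C(i)$, $D(i)$, $Q(i)$, $R(i)$ are
bounded and $(\cF^W_t)$-predictable. They take values in $\R$, $\R^m$, $\R^n$,
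$\R^{n\times m}$, $\R$ and the symmetric $m\times m$ matrices, respectively.
\end{assumption}

\begin{assumption}\label{A2}
There is a constant $\rho>0$ with $2A(i)+|C(i)|^2\le-\rho$ for all $i\in\cM$.
\end{assumption}

Two cases are considered in \cite{HSXinf}. In each, $\delta>0$ is a constant and the
inequalities hold in every regime:
\begin{align*}
&\text{\emph{standard case}:} && Q\ge0,\quad R\ge\delta I;\\
&\text{\emph{singular case}:} && Q\ge\delta,\quad R\ge0,\quad D'D\ge\delta I.
\end{align*}

\section{The extended stochastic Riccati equations}

For $p\in\R^\ell$, $\lambda\in\R^n$, $v\in\R^m$ and $i\in\cM$, put
\begin{equation}\label{F}
F(p,\lambda,v,i)=Q+v'Rv+\big(2A+2B'v+|C+Dv|^2\big)p(i)+2(C+Dv)'\lambda
+\sum_{j}q_{ij}p(j),
\end{equation}
where the coefficients are those of regime $i$. This function is affine in $(p,\lambda)$
and nondecreasing in $p(j)$ for $j\ne i$. Moreover,
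\begin{equation}\label{Fdiff}
F(p,\lambda,v,i)-F(p,\lambda,0,i)
=v'\big(R+p(i)D'D\big)v+2v'\big(p(i)(B+D'C)+D'\lambda\big).
\end{equation}
Define
\[
f_1(p,\lambda,i)=\inf_{v\in\Gamma}F(p,\lambda,v,i),\qquad
f_2(p,\lambda,i)=\inf_{v\in\Gamma}F(p,\lambda,-v,i).
\]
The two ESREs, indexed by $h=1,2$, are the systems
\begin{equation}\label{ESRE}
\begin{cases}
dP_h(i)=-f_h(P_h,\Lambda_h(i),i)\,dt+\Lambda_h(i)'dW,\qquad t\ge0,\\
R(i)+P_h(i)D(i)'D(i)>0,\qquad i\in\cM.
\end{cases}
\end{equation}
By \eqref{Fdiff}, they are equations (3.1) and (3.2) of \cite{HSXinf}. In a
\emph{solution}, $P_h$ is bounded, continuous and $(\cF^W_t)$-adapted, and
$\Lambda_h(i)\in L^2_{\cF^W}(0,T)$ for all $i$ and $T$. The solution is
\emph{nonnegative} if $P_h\ge0$, and \emph{uniformly positive} if all components of $P_h$
are bounded below by a positive constant.

\begin{remark}\label{sym}
The second ESRE is the first one for the cone $-\Gamma$. It therefore suffices to prove
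existence and uniqueness for $h=1$.
\end{remark}

\section{Standard case and its shifts}

We work under a condition with a parameter $\eps$. The standard case is $\eps=0$,
$\kappa=\delta$. Allowing $\eps>0$ does not lengthen the proof, and will cover the
singular case.

\begin{assumption}\label{A3}
We have $Q\ge0$ and $R\ge0$, and there are constants $\eps\ge0$ and $\kappa>0$ such that,
in every regime and for all $(x,u)\in\R\times\R^m$,
\begin{equation}\label{shift}
Qx^2+u'Ru+\eps\big[2x(Ax+B'u)+|Cx+Du|^2\big]\ge\kappa|u|^2 .
\end{equation}
\end{assumption}

Fix any constant $K\ge\eps$ such that $Q\le\rho K$. Inequality \eqref{shift} with $x=1$,
and Assumption \ref{A2}, give
\begin{equation}\label{barriers}
F(\eps\one,0,v,i)\ge0\quad\text{for all }v,\qquad F(K\one,0,0,i)\le0 .
\end{equation}
Inequality \eqref{shift} with $x=0$ gives $R+\eps D'D\ge\kappa I$. Hence, by
\eqref{Fdiff}, for $p\in[\eps,K]^\ell$,
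\begin{equation}\label{minimizer}
F(p,\lambda,v,i)\le F(p,\lambda,0,i)\quad\Longrightarrow\quad|v|\le c(1+|\lambda|).
\end{equation}
So on any closed set containing $0$, the minimum of $F(p,\lambda,\cdot,i)$ is attained,
and every minimizer obeys this bound.

\subsection{Solvability of the extended stochastic Riccati equations}

\begin{theorem}\label{existence}
Under Assumptions \ref{A1}, \ref{A2} and \ref{A3}, each ESRE \eqref{ESRE} has a solution
with $\eps\one\le P_h\le K\one$. In particular, each has a nonnegative solution in the
standard case.
\end{theorem}

Write $f=f_1$. For an integer $k\ge1$, let
\[
f^k(p,\lambda,i)=\min_{v\in\Gamma,\ |v|\le k}F(p,\lambda,v,i).
\]
This generator is predictable, is bounded at $(p,\lambda)=(0,0)$, and is Lipschitz in
$(p,\lambda)$ uniformly in $(t,\omega)$. By the theorem of Pardoux and Peng \cite{PP}, a
BSDE with such a generator and a square-integrable terminal value has a unique solution
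$(Y,Z)$ with $\E(\sup|Y|^2+\int|Z|^2dt)<\infty$. Let $(P^k,\Lambda^k)$ be the solution on
$[0,k]$ of
\begin{equation}\label{Pk}
dP^k(i)=-f^k(P^k,\Lambda^k(i),i)\,dt+\Lambda^k(i)'dW,\qquad P^k(k,i)=K,\qquad i\in\cM.
\end{equation}

We need three lemmas. The first is a form of the comparison theorem of Hu and Peng
\cite{HP}, and we include its usual proof.

\begin{lemma}\label{comparison}
On $[0,k]$, let $dY(i)=-a(i)dt+Z(i)'dW$ and $d\bar Y(i)=-\bar a(i)dt+\bar Z(i)'dW$ for
$i\in\cM$, where $\E(\sup|Y|^2+\int|Z|^2dt)<\infty$ and likewise for $(\bar Y,\bar Z)$.
Suppose that
\[
a(i)\le f^k(Y,Z(i),i),\qquad \bar a(i)\ge f^k(\bar Y,\bar Z(i),i),\qquad Y(k)\le\bar Y(k).
\]
Then $Y\le\bar Y$.
\end{lemma}

\begin{proof}
Put $y=Y-\bar Y$ and $z=Z-\bar Z$. Since $f^k(p,\lambda,i)$ is Lipschitz, and
nondecreasing in $p(j)$ for $j\neq i$, we have $a(i)-\bar a(i)\le c(|y^+|+|z(i)|)$ on
$\{y(i)>0\}$, with $c$ depending on $k$. It\^o's formula gives
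\[
\E\big(y(t,i)^+\big)^2\le
\E\int_t^k 1_{\{y(i)>0\}}\Big[2c\,y(i)\big(|y^+|+|z(i)|\big)-|z(i)|^2\Big]ds
\le (2c+c^2)\,\E\int_t^k|y^+|^2ds .
\]
Sum over $i$ and apply Gronwall's inequality.
\end{proof}

From now on, constants do not depend on the indices $k$ and $N$.

\begin{lemma}\label{bounds}
For $T\le k\le N$ and $i\in\cM$,
\[
\eps\one\le P^N\le P^k\le K\one\quad\text{on }[0,k],\qquad
\E\int_0^T|\Lambda^k(i)|^2dt\le c_T .
\]
\end{lemma}

\begin{proof}
By \eqref{barriers}, $f^k(\eps\one,0,i)\ge0\ge f^k(K\one,0,i)$. Comparison with the two
constants gives $\eps\one\le P^k\le K\one$ for every $k$. Next, $f^N\le f^k$ and
$P^N(k)\le K\one=P^k(k)$, so Lemma \ref{comparison} gives $P^N\le P^k$. Finally, the
choice $v=0$ shows that $f^k(P^k,\Lambda^k(i),i)\le c(1+|\Lambda^k(i)|)$. As
$0\le P^k(i)\le K$, It\^o's formula for $P^k(i)^2$ yields
\[
\E\int_0^T|\Lambda^k(i)|^2dt\le K^2+c\,\E\int_0^T\big(1+|\Lambda^k(i)|\big)dt
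\le c_T+\frac12\E\int_0^T|\Lambda^k(i)|^2dt.\qedhere
\]
\end{proof}

The third lemma is the main step. Note that $P^k(0,i)$ is deterministic, because
$\cF^W_0$ is trivial. We write $\|\cdot\|$ for the pathwise norm of $L^2([0,T],dt)$.

\begin{lemma}\label{log}
Let $T\le k\le N$ and $i\in\cM$. Put
\[
Y=P^k(i)-P^N(i),\qquad Z=\Lambda^k(i)-\Lambda^N(i),\qquad \eta=Y(0)+1/k .
\]
Then, for every $r>1$,
\begin{equation}\label{harnack}
\PP\Big(\sup_{[0,T]}|Y|+\|Z\|>r\eta\Big)\le\frac{c_T}{\ln r}.
\end{equation}
\end{lemma}

\begin{proof}
We have $Y\ge0$ and $dY=-g\,dt+Z'dW$, where
$g=f^k(P^k,\Lambda^k(i),i)-f^N(P^N,\Lambda^N(i),i)$. At a fixed $(t,\omega)$, let $v$
attain the minimum in the first term. It is also a competitor in the second, so
\begin{align*}
g&\ge F(P^k,\Lambda^k(i),v,i)-F(P^N,\Lambda^N(i),v,i)\\
&=\big(2A+2B'v+|C+Dv|^2+q_{ii}\big)Y+2(C+Dv)'Z+\sum_{j\ne i}q_{ij}\big(P^k(j)-P^N(j)\big).
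\end{align*}
Drop the last sum and the term $|C+Dv|^2Y$, which are nonnegative, and use
\eqref{minimizer}. This leaves
\[
g\ge-\beta\,(Y+|Z|),\qquad\text{where }\beta=c\big(1+|\Lambda^k(i)|\big).
\]
Now let $L=\ln(1+Y/\eta)$ and $\zeta=Z/(\eta+Y)$. Then $L\ge0$, $L(0)\le\ln2$ and
$\zeta\in L^2_{\cF^W}(0,T)$. By It\^o's formula, $L$ has martingale part $\int\zeta'dW$
and drift
\[
-\frac{g}{\eta+Y}-\frac12|\zeta|^2\le\beta+\beta|\zeta|-\frac12|\zeta|^2
\le\beta+\beta^2-\frac14|\zeta|^2 .
\]
Therefore, for $t\le T$,
\begin{equation}\label{logineq}
L(t)+\frac14\int_0^t|\zeta|^2ds\le\ln2+\int_0^T(\beta+\beta^2)\,ds+\int_0^t\zeta'dW .
\end{equation}
Taking expectations and using Lemma \ref{bounds}, we get $\E\|\zeta\|^2\le c_T$. Then
\eqref{logineq} and Doob's inequality give $\E L^*\le c_T$, where $L^*=\sup_{[0,T]}L$.
Since $\eta+Y=\eta e^L$ and $Z=\eta e^L\zeta$,
\[
\sup_{[0,T]}|Y|+\|Z\|\le\eta e^{L^*}(1+\|\zeta\|)\le\eta\exp(L^*+\|\zeta\|).
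\]
Markov's inequality for $L^*+\|\zeta\|$ now gives \eqref{harnack}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{existence}]
The real numbers $P^k(0,i)$ decrease and are bounded below. So the number $\eta$ in
Lemma \ref{log} tends to $0$ as $k\to\infty$, uniformly in $N\ge k$. By \eqref{harnack},
$(P^k,\Lambda^k)$ is Cauchy in probability in $C[0,T]\times L^2([0,T],dt)$ for every $T$.

By the Borel--Cantelli lemma and a diagonal choice, there is a subsequence whose
successive distances in this space are almost surely summable, for every $T$. Along it,
almost surely, $P^k$ converges locally uniformly to a continuous adapted process $P$ with
values in $[\eps,K]^\ell$. Also $\Lambda^k$ converges for almost every $t$ to a
predictable process $\Lambda$, and $\sup_{k\ge T}|\Lambda^k|\in L^2([0,T],dt)$. Fatou's
lemma and Lemma \ref{bounds} show that $\Lambda(i)\in L^2_{\cF^W}(0,T)$.

For $p\in[\eps,K]^\ell$, \eqref{minimizer} implies that
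\[
|f^k(p,\lambda,i)|\le c(1+|\lambda|^2),\qquad
f^k(p,\lambda,i)=f(p,\lambda,i)\quad\text{if }k\ge c(1+|\lambda|).
\]
In particular, $f$ is continuous in $(p,\lambda)\in[\eps,K]^\ell\times\R^n$, and
$f^k(P^k,\Lambda^k(i),i)\to f(P,\Lambda(i),i)$ almost everywhere. By dominated convergence
on each path, the $dt$-integrals in \eqref{Pk} converge, and
$\|\Lambda^k-\Lambda\|\to0$ almost surely. The latter makes the stochastic integrals
converge in probability. Thus $(P,\Lambda)$ satisfies the equation in \eqref{ESRE} on
every $[0,T]$. Finally, $R+P(i)D'D\ge R+\eps D'D\ge\kappa I$.
\end{proof}

\subsection{Solution to problem \eqref{LQ}}

Let $(P_h,\Lambda_h)$, $h=1,2$, be any solutions of \eqref{ESRE} with $P_h\ge\eps\one$,
and enlarge $K$ so that it bounds them. Let $\hat v_1(t,i)$ and $\hat v_2(t,i)$ be any
$\Gamma$-valued predictable processes that attain the infima defining
$f_1(P_1,\Lambda_1(i),i)$ and $f_2(P_2,\Lambda_2(i),i)$.\footnote{Such processes exist. A
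function that is measurable in a parameter and continuous on a compact metric space has a
measurable minimizer \cite[Theorem 18.19]{AB}. By \eqref{minimizer}, we may apply this on
$\Gamma\cap\{|v|\le k\}$ over the predictable set $\{k-1\le c(1+|\Lambda_h(i)|)<k\}$. In
\cite{HSXinf} the minimizers are described through projections.} By \eqref{minimizer},
$|\hat v_h(i)|\le c(1+|\Lambda_h(i)|)$.

\begin{theorem}\label{optimal}
Suppose Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold, and let $(P_h,\Lambda_h)$,
$h=1,2$, solve \eqref{ESRE} with $P_h\ge\eps\one$. Then the feedback
\begin{equation}\label{feedback}
u^*(t,X,i)=\hat v_1(t,i)X^++\hat v_2(t,i)X^-
\end{equation}
defines an admissible control that is optimal for \eqref{LQ}, and
\begin{equation}\label{value}
V(x,i_0)=P_1(0,i_0)(x^+)^2+P_2(0,i_0)(x^-)^2 .
\end{equation}
In the standard case this applies to all nonnegative solutions.
\end{theorem}

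\begin{proof}
We use the completion of squares of Hu and Zhou \cite{HZ}. With uniqueness in view, we
start the state from $X(s)=x$ at an arbitrary deterministic time $s\ge0$. For a
$\Gamma$-valued predictable $u$ with locally square-integrable paths, put
\[
G(t)=P_1(t,\alpha_t)(X(t)^+)^2+P_2(t,\alpha_t)(X(t)^-)^2,\qquad
S(t)=G(t)+\int_s^t(QX^2+u'Ru)\,dr .
\]
The processes $1_{\{\alpha_t=j\}}-\int_0^tq_{\alpha_rj}\,dr$ are martingales of finite
variation. Hence $P_h(t,\alpha_t)$ has drift $-f_h+\sum_jq_{\alpha_tj}P_h(j)$ and
continuous martingale part $\int\Lambda_h(\alpha)'dW$. It\^o's formula applies to
$(X^\pm)^2$, as these functions have Lipschitz derivatives. By the product rule and
\eqref{F}, $S-\int_s^\cdot\varphi\,dr$ is a local martingale, where
\[
\varphi=\begin{cases}
X^2\big[F(P_1,\Lambda_1(\alpha),u/X,\alpha)-f_1(P_1,\Lambda_1(\alpha),\alpha)\big],&X>0,\\
X^2\big[F(P_2,\Lambda_2(\alpha),u/X,\alpha)-f_2(P_2,\Lambda_2(\alpha),\alpha)\big],&X<0,\\
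u'Ru,&X=0.
\end{cases}
\]
Here $u/X\in\Gamma$ if $X>0$, and $u/X\in-\Gamma$ if $X<0$. So $\varphi\ge0$, and
$\varphi=0$ under the feedback \eqref{feedback}.

\emph{Lower bound.} Let $u\in L^2_\cF(s,\infty)$. Then $\E\sup_{[s,T]}X^2<\infty$, so
$\sup_{[s,T]}S$ is integrable, and localization gives $G(s)\le\E[S(T)\mid\cF_s]$. By
Assumption \ref{A2} and Young's inequality,
\[
\frac{d}{dt}\E X^2\le-\frac\rho2\,\E X^2+c\,\E|u|^2 .
\]
Hence $\int_s^\infty\E X^2dt<\infty$, and $\E G(T)\to0$ along some sequence $T\to\infty$.
It follows that
\begin{equation}\label{cond}
G(s)\le\E\Big[\int_s^\infty(QX^2+u'Ru)\,dt\,\Big|\,\cF_s\Big].
\end{equation}

\emph{Attainment.} Let $v=\hat v_1(t,\alpha_{t-})$ if $x\ge0$, and
$v=-\hat v_2(t,\alpha_{t-})$ if $x<0$. This process is locally square-integrable, so we
may define
\[
X(t)=x\exp\Big(\int_s^t\big(A+B'v-\tfrac12|C+Dv|^2\big)dr+\int_s^t(C+Dv)'dW\Big),
\qquad u=vX .
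\]
Since $X$ keeps the sign of $x$, this pair solves the state equation under the feedback
\eqref{feedback}. It is the only solution, because any solution is $x$ times a stochastic
exponential and so keeps its sign. Now $\varphi=0$, and $S$ is a nonnegative local
martingale, hence a supermartingale. As $G\ge0$, monotone convergence gives the reverse
of inequality \eqref{cond}.

\emph{Admissibility.} For the same pair, consider
\[
G(t)-\eps X(t)^2+\kappa\int_s^t|u|^2dr .
\]
This process is nonnegative because $P_h\ge\eps\one$. Its drift is
\[
-(QX^2+u'Ru)-\eps\big[2X(AX+B'u)+|CX+Du|^2\big]+\kappa|u|^2,
\]
which is nonpositive by \eqref{shift}. So it is a supermartingale, and
$\kappa\,\E\int_s^\infty|u|^2dt\le Kx^2$.

Thus \eqref{cond} holds for every $\Gamma$-valued $u\in L^2_\cF(s,\infty)$, with equality
for the control given by \eqref{feedback}. The theorem is the case $s=0$.
\end{proof}

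\begin{theorem}\label{unique}
Under Assumptions \ref{A1}, \ref{A2} and \ref{A3}, each ESRE \eqref{ESRE} has exactly one
solution with $P_h\ge\eps\one$. In particular, each has exactly one nonnegative solution
in the standard case.
\end{theorem}

\begin{proof}
Let $P_1$ and $\tilde P_1$ come from two such solutions of the first ESRE. Pair each with
the solution of the second given by Theorem \ref{existence}, and take $x=1$ in the
preceding proof. Both $P_1(s,\alpha_s)$ and $\tilde P_1(s,\alpha_s)$ are then the minimum
over $u$ of the right side of \eqref{cond}, so they are equal.

The ESREs do not involve the starting point of the chain, and we may take it to be any
given $i$. The event $\{\alpha_s=i\}$ then has probability at least $e^{q_{ii}s}>0$ and is
independent of $\cF^W_s$. Hence $P_1(s,i)=\tilde P_1(s,i)$ almost surely. By continuity
the two processes coincide, and so do their martingale parts.
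\end{proof}

\begin{remark}
In the standard case with $Q\ge\delta$, inequality \eqref{shift} also holds for small
$\eps>0$, since the bracket is at least $-c(x^2+|u|^2)$. The nonnegative solutions are
then uniformly positive. This is Proposition 4.4 of \cite{HSXinf}.
\end{remark}

\section{Singular case}

\subsection{Solvability of the ESREs and solution to problem \eqref{LQ}}

\begin{theorem}\label{singular}
Suppose Assumptions \ref{A1} and \ref{A2} hold, and that $Q\ge\delta$, $R\ge0$ and
$D'D\ge\delta I$ for some $\delta>0$. Then each ESRE \eqref{ESRE} has exactly one
uniformly positive solution. For these solutions, the feedback \eqref{feedback} is
admissible and optimal, and the value is \eqref{value}.
\end{theorem}

\begin{proof}
By Young's inequality there is a constant $c_0>0$ such that
\[
2x(Ax+B'u)+|Cx+Du|^2=(2A+|C|^2)x^2+2x(B+D'C)'u+|Du|^2\ge-c_0x^2+\tfrac\delta2|u|^2 .
\]
So Assumption \ref{A3} holds for every $\eps\in(0,\delta/c_0]$, with
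$\kappa=\eps\delta/2$. Any two uniformly positive solutions lie above $\eps\one$ for one
such $\eps$. Apply Theorems \ref{existence}, \ref{optimal} and \ref{unique}.
\end{proof}

\subsection{Nonuniqueness among nonnegative solutions}

The word ``uniformly'' cannot be removed from Theorem \ref{singular}.

\begin{proposition}\label{example}
Let $m=n=1$ and $\Gamma=\R$. In every regime, let $A=-\frac12$, $B=C=R=0$ and $D=Q=1$, so
that the assumptions of Theorem \ref{singular} hold with $\rho=\delta=1$. Then for each
$p\in(0,1]$, the ESREs have a solution with $0<P_h\le\one$ at all times and
$P_h(0)=p\one$.
\end{proposition}

\begin{proof}
For processes that do not depend on the regime, both ESREs read
\begin{equation}\label{ex}
dP=\Big(P-1+\frac{\Lambda^2}{P}\Big)dt+\Lambda\,dW,\qquad P>0 .
\end{equation}
Consider the forward equation
\[
dP=(1-P)\,dt+\sqrt{2\big(P(1-P)\big)^+}\,dW,\qquad P(0)=p .
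\]
Its drift is Lipschitz, and its diffusion coefficient is bounded and $\frac12$-H\"older.
It therefore has a pathwise unique strong solution \cite{YW}. The point $1$ is absorbing,
so $P\le1$. Until $P$ reaches $0$, the drift of $\ln P$ is $(1-P)/P-(1-P)/P=0$, so
$-\ln P$ is a nonnegative local martingale. The probability that $P$ ever reaches a level
$a\in(0,p)$ is thus at most $\ln p/\ln a$. Letting $a\downarrow0$ shows that $P$ stays
positive. The process $\Lambda=\sqrt{2P(1-P)}$ is bounded, and
$P-1+\Lambda^2/P=1-P$. Hence \eqref{ex} holds.
\end{proof}

Here the uniformly positive solution is $P\equiv1$, and $V(x,i_0)=x^2$. So formula
\eqref{value} also fails for the solutions with $p<1$.

\begin{remark}
In the setting of Theorem \ref{singular}, the uniformly positive solution $P_1$ is the
largest nonnegative one. Indeed, given a nonnegative solution $\tilde P_1$, choose $K$
above it in \eqref{Pk}. As $f\le f^k$, Lemma \ref{comparison} gives $\tilde P_1\le P^k$,
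and $P^k\to P_1$ by Theorems \ref{existence} and \ref{singular}. A characterization by
maximality is known for cone-constrained Markowitz problems; see Czichowsky and Schweizer
\cite{CS}.
\end{remark}

\section{Concluding remarks}

For a scalar state with bounded coefficients and $2A+|C|^2\le-\rho$, the standard and
singular problems of \cite{HSXinf} are solved by the same argument. It consists of a
Lipschitz comparison, the estimate \eqref{logineq}, and a completion of squares. The two
cases differ only in the constant lower barrier $\eps$, which also determines the class in
which the ESREs are uniquely solvable. As in \cite{HSXinf}, uniqueness is derived from the
control problem. The logarithmic estimate uses that each component of the ESRE depends
only on its own martingale integrand, and we make no claim about vector-valued states.

\end{document}
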